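# Asymptotic cost of a fixed visiting order in the stochastic Traveling Salesperson Problem for Dubins' vehicle

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article determines how much a Dubins' vehicle loses when it must visit $n$ uniformly random points of a rectangle in an order chosen before the points are drawn. The rectangle and the turn radius are fixed, and any Borel total order is allowed. For the best order tuned to $n$, the expected tour length is $\Theta(n^{3/4}(\log n)^{1/4})$ with one sweep through the order, and $\Theta(n^{(2k+1)/(3k+1)})$ with any fixed number $k\ge2$ of sweeps. Reaching the unconstrained rate $n^{2/3}$ takes $\Omega(\log n/\log\log n)$ sweeps. It is reached by $O(\log n)$ sweeps, and also by one sweep through each of two different orders. If a single order must serve for all $n$, then any fixed number of sweeps has linear expected length for infinitely many $n$.

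## I. INTRODUCTION

A Dubins' vehicle [1] moves forward in the plane at constant speed, with a lower bound on its turn radius. The Traveling Salesperson Problem for this vehicle (DTSP) asks for its shortest closed path through $n$ targets. We consider the stochastic DTSP, in which the targets are independent and uniform in a rectangle.

The growth rate of the optimal tour is known. Enright and Frazzoli [2] proved that its expected length belongs to $\Omega(n^{2/3})$. Savla, Frazzoli and Bullo [3], [4] matched this rate with the RECURSIVE BEAD-TILING ALGORITHM, and other dynamics and distributions were treated in [5], [6], [7]. The algorithm of [3] has about $\log_2 n$ phases. Each phase sweeps the rectangle row by row, in an order that depends on $n$ and on the phase but not on the targets. We ask how far this scheme can be simplified. Is one phase enough? Can all phases use the same order? Must the order depend on $n$?

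Orders fixed in advance are the subject of *a priori* routing [8], [9], and their appeal is that sequencing reduces to sorting. Without the curvature constraint, all three simplifications are possible at once. One sweep along a space-filling curve has length $O(\sqrt n)$ [10], which is the optimal rate for random targets [11]. The known Euclidean lower bounds on the ratio to the optimum that grow with $n$ use adversarial targets and are at most logarithmic; see [12]. For Dubins' vehicle, worst-case lower bounds for particular heuristics were given in [13]. For an arbitrary fixed order and random targets, we know of no earlier lower bound beyond $\Omega(n^{2/3})$.

This article makes three contributions. First, we find the optimal expected length of $k$ sweeps through one Borel order tuned to $n$. It belongs to
$$\Theta\big(n^{3/4}(\log n)^{1/4}\big)\ \text{ for }k=1,\qquad \Theta\big(n^{\frac23+\frac1{9k+3}}\big)\ \text{ for fixed }k\ge2 .$$
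The lower bounds allow the headings, and the assignment of targets to sweeps, to be optimized after the targets are seen. We also show that a constant-factor approximation needs $\Omega(\log n/\log\log n)$ sweeps, and that $O(\log n)$ suffice. Second, we obtain a constant-factor approximation from two perpendicular sweeps. Thus the number of phases in [3] can be reduced to two, but not to one. Third, we prove that every Borel order independent of $n$, swept a fixed number of times, has linear expected cost for infinitely many $n$. In this sense the space-filling curve heuristic has no counterpart for Dubins' vehicle.

*Notation*

We take the minimum turn radius as the unit of length. A *Dubins' path* is then a unit-speed $C^1$ curve whose heading is a $1$-Lipschitz function of arc length. Let $\mathcal Q=[0,W]\times[0,H]$ have area $A$; paths may leave $\mathcal Q$. The set $P_n$ consists of $n$ independent uniform points of $\mathcal Q$. The letters $c,C$ denote positive constants that depend only on $W$ and $H$ and may change between occurrences. Logarithms are in base $2$, and $n$ is assumed large. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

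An *order* is a strict total order $\prec$ on $\mathcal Q$ whose graph is a Borel set. A *$k$-sweep tour* of a finite set $P$ is a closed Dubins' path together with a service time for each target, at which the path is at that target. We require that the path can be cut into $k$ consecutive pieces, called *sweeps*, each of which serves its targets in increasing or in decreasing order. Let $L_k^\prec(P)$ be the infimum of the lengths of these tours. It is nondecreasing in $P$ and nonincreasing in $k$. Define
$$T_k(n)=\inf_\prec \mathrm E[L_k^\prec(P_n)],\qquad \alpha_k=\frac{2k+1}{3k+1},\qquad \Lambda_k=\begin{cases}(\log n)^{1/4},&k=1,\\ 1,&k\ge2.\end{cases}$$

## II. THE STOCHASTIC DTSP WITH ORDERS TUNED TO $n$

Call a Dubins' path of length at most $1/2$ a *short arc*. For points $p,q$, let $R(p,q)$ be the rectangle with midline $pq$ and width $|p-q|^2$. Its area is $|p-q|^3$; the same cubic law underlies [2], [3]. We use four properties.

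(P1) A short arc from $p$ to $q$ has length at most $2|p-q|$ and lies in $R(p,q)$.

(P2) If distinct points $p,q,z$ lie on a short arc, in any sequence, then $\sin\angle qpz\le2|q-z|$.

(P3) Two positions at distance $d$, with arbitrary headings, are joined by a Dubins' path of length at most $d+7\pi/3$ [14].

(P4) A target can be added to a $k$-sweep tour at an extra cost of at most $C$.

For (P1), the headings of the arc lie in an interval of length at most $1/2$ that contains the direction of $q-p$. The arc therefore advances in that direction at speed at least $1/2$, and its length $s$ is at most $2|p-q|$. Its transverse coordinate $y$ vanishes at both ends and satisfies $|y''|\le1$, so $|y|\le s^2/8\le|p-q|^2/2$.

For (P2), name the points $p_1,p_2,p_3$ along the arc. The directions of $p_2-p_1$ and $p_3-p_2$ are headings attained between $p_1$ and $p_3$, so they differ by at most $2|p_1-p_3|$. This gives the claim at the vertex $p_2$, and the law of sines gives it at the other two.

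For (P4), insert at the proper place in one sweep a closed excursion through the new target, made of two paths from (P3).

### A. A lower bound

*1) Blocks:* Given an order, let $F(p)=\mathrm{Area}\{q:q\prec p\}/A$. For independent uniform points $X_0,\dots,X_j$, symmetry gives
$$\mathrm E[F(X_0)^j]=\Pr[X_1\prec X_0,\dots,X_j\prec X_0]=\frac1{j+1}.$$
Hence $F(X_0)$ is uniform on $[0,1]$. For any $m$, the *blocks* $\{(i-1)/m<F\le i/m\}$, $1\le i\le m$, have area $A/m$ and partition $\mathcal Q$ up to a null set. Each block precedes the next in the order.

For a finite set $S$, let $\varphi_k(S)$ be the smaller of $1/2$ and the infimum of the total length of $k$ Dubins' paths that cover $S$. Paths of length zero are allowed.

*Lemma 2.1: (Decomposition into blocks)* For every $m$, $L_k^\prec(P)\ge\sum_I\varphi_k(P\cap I)$, where $I$ ranges over the blocks.

*Proof:* A sweep serves its targets from a given block consecutively. For each sweep and each block, take the piece of the tour between the first and the last of these services. These pieces do not overlap in time, and $P\cap I$ is covered by the at most $k$ pieces associated with $I$. ∎

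*2) The cost of one block:* A block can have any shape, so we need an estimate that depends only on its area.

*Lemma 2.2: (Cost of a block)* Let $I\subset\mathcal Q$ be a Borel set of area $a\in(0,1/2]$. Let $\varepsilon$ be the expectation of $\varphi_k$ on $2k+1$ independent uniform points of $I$. Then

(i) $\varepsilon\ge c\,k^{-4}a^{k/(3k+1)}$ for every $k\ge1$;

(ii) $\varepsilon\ge c\,(a\log(1/a))^{1/4}$ for $k=1$.

*Proof:* Clearly $\varepsilon>0$, and we may assume $D:=2\varepsilon\le1/2$. Let $\lambda$ be the uniform distribution on $I$.

We first locate a thin rectangle of substantial mass. By Markov's inequality, $\varphi_k<D$ with probability at least $1/2$. In that event three of the points lie on a path shorter than $D$, and by (P1) the middle one lies in the rectangle of the outer two. There are at most $4k^3$ ways to choose an unordered pair and a third point. Hence some $R(p,q)$ with $|p-q|<D$ has $\lambda$-mass at least $\theta:=1/(8k^3)$.

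Enlarge this rectangle to a $D\times D^2$ rectangle $R$. Let $\sigma$ be $\lambda$ conditioned on $R$. Its density is at most $1/(\theta a)$, so
$$B:=\frac{D^3}{\theta a}\ge1 .$$
If $R$ is cut crosswise into $s\le1/D$ equal *slices*, each slice has diameter at most $2D/s$.

(i) Take $s=\lceil(128k^3B)^{1/2}\rceil$, so that $s^2\le512k^3B$. If $s>1/D$, then $D^5>a/(4096k^6)$, which is stronger than the claim. Otherwise, call a slice *full* if its $\sigma$-mass is at least $1/(2s)$. Full slices have total $\sigma$-mass at least $1/2$. All $2k+1$ points therefore fall in a common full slice with probability at least $\frac12\theta^{2k+1}(2s)^{-2k}$.

Given that they all fall in a specified full slice, the points are independent, with density at most $2s/(\theta a)$. The probability that one of them lies in the rectangle of two others is then at most
$$4k^3\Big(\frac{2D}{s}\Big)^3\frac{2s}{\theta a}=\frac{64k^3B}{s^2}\le\frac12 .$$
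If this does not happen, no short arc contains three of the points, and $\varphi_k=1/2$. Consequently
$$D=2\varepsilon\ge\frac\theta4\Big(\frac{\theta^2}{4s^2}\Big)^k\ge\frac1{32k^3}\Big(\frac{a}{2^{20}k^{12}D^3}\Big)^k .$$
Solving for $D$ gives $D\ge2^{-7}k^{-4}a^{k/(3k+1)}$.

(ii) The logarithm comes from triples made of a close pair and a more distant point, counted over many scales. Now $\theta=1/8$. Let $t$ be the least integer with $16^t\ge256B$; then $t\ge2$ and $16^t<4096B$. If $8^t>1/D$, then $(4096B)^3>D^{-4}$, so $D\ge c\,a^{3/13}$. This is stronger than the claim, so assume $8^t\le1/D$.

For $0\le i\le3t$, cut $R$ into $2^i$ slices, and let $S_i(p)$ be the one containing $p$. Call $p$ *typical* if $\sigma(S_i(p))\ge2^{-i-1}$ for all these $i$. The maximal slices that violate this inequality are disjoint, so their total mass is at most $1/2$. Typical points thus have mass at least $1/2$.

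Fix a typical $p$ and another point $z\in S_t(p)$. Let $i=i(z)$ be the largest index in $[t,2t]$ with $z\in S_i(p)$. For $q\in S_{4t-i}(p)\subset S_i(p)$ we have
$$|q-p|\le g:=2D\,2^{i-4t},\qquad |q-z|\le2D\,2^{-i}.$$
If $p,q,z$ lie on a short arc, then by (P2) the point $q$ is within $4gD2^{-i}$ of the line $pz$. Such points $q$ occupy area at most $16g^2D2^{-i}=64D^3\,2^{i-8t}$. Their $\sigma$-mass is at most $64B\,2^{i-8t}\le2^{i-4t}/4$. Since $\sigma(S_{4t-i}(p))\ge2^{i-4t}/2$, the points $q$ for which no short arc contains $p,q,z$ have mass at least $2^{i(z)-4t}/4$. Moreover,
$$\int_{S_t(p)}2^{i(z)}\,d\sigma(z)\ \ge\ \sum_{i=t}^{2t}2^{i-1}\sigma(S_i(p))\ \ge\ \frac t4 .$$
Integrating over typical $p$, we find that $\varphi_1=1/2$ with probability at least $\theta^3t/(32\cdot16^t)$. Hence $D\ge c\,t/B$, that is, $D^4\ge c\,ta$.

In particular $D^4\ge ca$. This gives $B\ge c\,a^{-1/4}$, and so $t\ge c\log(1/a)$. Substituting into $D^4\ge c\,ta$ proves (ii). ∎

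*Theorem 2.3: (Lower bound for every order)* For every order $\prec$ and every $1\le k\le\log n$,
$$L_k^\prec(P_n)\ \ge\ c\,k^{-5}\,n^{\alpha_k}\Lambda_k$$
with high probability, uniformly in $\prec$ and $k$. The same bound holds in expectation.

*Proof:* Use $m=\lfloor n/(8k)\rfloor$ blocks. By Chebyshev's inequality, a given block has at most $2k$ targets with probability at most $2/9$. Moving one target changes the number of such blocks by at most one. By the bounded differences inequality, at least $m/2$ blocks have more than $2k$ targets, except with probability $\exp(-m^2/(8n))$, which tends to $0$.

Condition on an assignment of targets to blocks with this property. In each block with more than $2k$ targets, evaluate $\varphi_k$ on the first $2k+1$. These values are independent and lie in $[0,1/2]$. By Lemma 2.2 with $a=A/m$, their sum has mean $\mu\ge c\,k^{-5}n^{\alpha_k}\Lambda_k$, and $\mu\to\infty$ uniformly. Its variance is at most $\mu/2$, so it exceeds $\mu/2$ with high probability. Lemma 2.1 completes the proof. ∎

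### B. A matching upper bound

In this subsection and the next, we replace $P_n$ by a Poisson process of intensity $2n/A$ on $\mathcal Q$. It has at least $n$ points with probability at least $1/2$. By monotonicity, $\mathrm E[L_k^\prec(P_n)]$ is at most twice the expected cost for this process.

Cut $\mathcal Q$ into horizontal rows of height $w\le1$, the last possibly thinner. The *row order* sorts points by row, then by abscissa, then by ordinate.

*1) Passes along a row:* Put $r=4\sqrt w$. A *job* in a row is one of the following:

- a single target with abscissa $x$, whose *window* is $[x-r,x+r]$;
- a pair of targets with abscissae $x$ and $x'\ge x+w$, whose *window* is $[x-v,x'+v]$ for some $v$ with $\max\{r,r^2/(x'-x)\}\le v\le16$.

*Lemma 2.4: (One pass)* Jobs with pairwise disjoint windows can be served, by increasing abscissa, on one Dubins' path of length at most $C$. We call this path a *pass*.

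*Proof:* Measure ordinates from the bottom of the row. The pass is the graph of a function $f$ on $[-16,W+16]$ that vanishes outside the windows. Between the targets of a pair, let $f$ be linear. Its slope $\tau$ satisfies $|\tau|\le\min\{1,v/16\}$. To the right of the second target $(x',y')$, set
$$f(x'+vu)=y'(1-3u^2+2u^3)+\tau v\,u(1-u)^2,\qquad0\le u\le1,$$
and proceed symmetrically to the left of the first target. For a single target take $\tau=0$ and $v=r$. Then $f$ is $C^1$, $|f'|\le2$, and $|f''|\le6w/v^2+4|\tau|/v<1$ almost everywhere. ∎

*2) The algorithm:* The PAIRING ALGORITHM splits the targets of each row into *clusters*, by cutting at every gap between consecutive abscissae that exceeds $2r$. Consider a cluster with abscissae $x_1<\dots<x_s$.

- If $s\le k$, the cluster is *small*. Its *reach* is $v=r$, and each of its targets is a single job.
- If $k<s\le2k$, the cluster is *large*. Its *span* is $g=\min_i(x_{i+k}-x_i)$ and its *reach* is $v=\max\{r,r^2/g\}$. Targets $i$ and $i+k$ are paired for $i\le s-k$, with this value of $v$, and the rest are single. This makes $k$ jobs.

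The *zone* of a small or large cluster is $[x_1-v,x_s+v]$. The algorithm sets aside, simultaneously,

(a) every cluster with more than $2k$ targets;

(b) every large cluster with $g<w$;

(c) every other large cluster whose zone meets the zone of a second cluster of no greater reach, if the two have more than $2k$ targets together.

*Lemma 2.5: (Number of passes)* The remaining jobs of a row can be served by $k$ passes.

*Proof:* The zones of small clusters are pairwise disjoint. By (c), so are the zones of the remaining large clusters. An abscissa in only one zone lies in at most $k$ windows.

Otherwise it lies in the zones of one large and one small cluster, of sizes $s$ and $s'$, and (c) gives $s+s'\le2k$. The windows of the single jobs of the large cluster miss the zone of the small one. So the abscissa lies in at most $(s-k)+s'\le k$ windows.

A family of intervals covering each point at most $k$ times splits into $k$ families of disjoint intervals. Apply Lemma 2.4 to each. ∎

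*3) Length of the tour:* In each row the abscissae form a Poisson process of intensity at most $\kappa=2nw/A$.

*Lemma 2.6: (Targets set aside)* If $\kappa\ge1$, the expected number of targets set aside is at most $n(Cn^2w^3)^k\Lambda_k^4$.

*Proof:* Since $(\kappa r)^2=64n^2w^3/A^2$, it suffices to bound each of the three contributions by $n(C\kappa r)^{2k}\Lambda_k^4$.

A target set aside by (a) belongs to a run of $2k+1$ targets with gaps at most $2r$. The expected number of these runs is at most $2n(2\kappa r)^{2k}$. A cluster set aside by (b) contains $k+1$ targets whose abscissae are within $w$ of the first. The expected number of these sets is at most $2n(\kappa w)^k\le2n(\kappa r)^{2k}$.

A cluster set aside by (c) yields the following $2k+1$ distinct targets:

- $k+1$ targets that attain its span $g\in[w,2kr]$, the first at abscissa $x$;
- the nearest target of the second cluster, at an abscissa $z$ with $|z-x|\le4kr+2v\le6kr+2r^2/g$;
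- $k-1$ further targets, each with abscissa within $4kr$ of $x$ or of $z$.

The expected number of these configurations is at most
$$2n\int_w^{2kr}\frac{\kappa(\kappa g)^{k-1}}{(k-1)!}\cdot2\kappa\Big(6kr+\frac{2r^2}g\Big)\cdot\frac{(16k\kappa r)^{k-1}}{(k-1)!}\,dg. \tag{1}$$
For $k\ge2$ we have $\int_0^{2kr}g^{k-1}(6kr+2r^2/g)\,dg\le7r(2kr)^k$. Since $k^k/(k-1)!\le C^k$, expression (1) is at most $n(C\kappa r)^{2k}$. For $k=1$ it is at most $Cn(\kappa r)^2(1+\log(2r/w))\le Cn(\kappa r)^2\log n$.

Each run or cluster counted above has at most $2k+1$ targets, and this factor is absorbed in $C^{2k}$. ∎

*Theorem 2.7: (Optimal cost of $k$ sweeps)* For $1\le k\le\log n$,
$$c\,k^{-5}\,n^{\alpha_k}\Lambda_k\ \le\ T_k(n)\ \le\ C\,k\,n^{\alpha_k}\Lambda_k .$$
In particular, $T_1(n)\in\Theta(n^{3/4}(\log n)^{1/4})$, and $T_k(n)\in\Theta(n^{(2k+1)/(3k+1)})$ for each fixed $k\ge2$.

*Proof:* The lower bound is Theorem 2.3. For the upper bound, use the row order with $w=c\,n^{-\alpha_k}/\Lambda_k$ for a small constant $c$. Then $\kappa\ge1$ for large $n$. Let sweep $j$ consist of the $j$-th pass of every row, and join successive passes by (P3). The total length is at most $Ck\lceil H/w\rceil$.

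Since $1+2k-3k\alpha_k=\alpha_k$, Lemma 2.6 shows that at most $n^{\alpha_k}\Lambda_k$ targets are set aside on average. Insert them by (P4). ∎

### C. The number of sweeps for a constant factor

*Theorem 2.8: (Sweeps through one order)*

(i) If $k\le\log n/(50\log\log n)$, then $T_k(n)/n^{2/3}\to\infty$.

(ii) If $k\ge148\log n$, then $T_k(n)\le Cn^{2/3}$.

For (ii) we run a version of the recursion of [3] inside each row. We analyze it by an exponential moment, as is done for similar recursions in [15].

*Proof:* (i) By monotonicity, take the largest admissible $k$. Theorem 2.3 bounds the ratio below by $c\,k^{-5}n^{1/(9k+3)}\ge(\log n)^{50/9-5-o(1)}$.

(ii) Define $\ell$ by $2n\ell^3/A=\ln2$. Let $s$ be the least integer with $4^s\ge\log n$, and use the row order with $w=4^s\ell^2$. For $0\le i\le s$, tile each row by nested *level-$i$ cells* of length $2^i\ell$ and height $4^i\ell^2$. A cell of level $i\ge1$ consists of eight cells of level $i-1$.

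Apply Lemma 2.4 to a horizontal string of level-$i$ cells, viewed as a row. A single job has a window eight cells long. Grouping the cells by index modulo $10$, we see that ten passes serve one arbitrary target from every cell of the string.

For $i=1,\dots,s$ in turn, serve up to eight remaining targets from each level-$i$ cell. Then serve up to $4^s$ more from each level-$s$ cell. The number of passes per row is at most
$$\sum_{i=1}^s80\cdot4^{s-i}+10\cdot4^s\le37\cdot4^s\le148\log n .$$
As before, these passes form sweeps, of total length at most $C4^s\lceil H/w\rceil\le Cn^{2/3}$.

Let $U_i$ be the number of targets left in a level-$i$ cell after step $i$. The initial count $U_0$ is Poisson with mean at most $\ln2$, so $\mathrm E[2^{U_0}]\le2$. Also $U_i=(U_{i-1}^{(1)}+\dots+U_{i-1}^{(8)}-8)^+$, with independent summands. By induction,
$$\mathrm E[2^{U_i}]\le1+2^{-8}\cdot2^8=2 .$$
The expected number of targets finally left in a level-$s$ cell is therefore at most $\mathrm E[2^{U_s-4^s}]\le2/n$. There are at most $Cn$ such cells, so inserting these targets by (P4) costs $O(1)$ on average. ∎

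### D. Two sweeps through two different orders

The obstruction in Lemma 2.2 is a group of targets that compete for the same stretch of every sweep. A second order can separate them. The CROSSED BEAD-TILING ALGORITHM does so by combining a variant of the beads of [3] with the assignment rule of cuckoo hashing [16].

Define $\ell$ and $h$ by $h=\ell^2/(2\pi^2)$ and $h\ell=A/(2n)$, and put $f_j(x)=h\sin^2(\pi x/\ell+j\pi/2)$. Since $f_j+f_{j+1}=h$, the *lanes* $\{|y-jh|\le f_j(x)\}$, $j\in\mathbb Z$, tile the plane. The zeros of $f_j$ cut lane $j$ into *horizontal beads* of area $h\ell$.

Consider a curve $y=jh+\tau f_j(x)$, where $\tau\in[-1,1]$ is chosen separately in each bead. It is a Dubins' path, because $|f_j''|\le1$ and $f_j'=0$ at the zeros of $f_j$. Hence one sweep of length $O(1/h)=O(n^{2/3})$ serves one arbitrary target from each horizontal bead, ordered by lane and then by abscissa. Exchanging the axes gives *vertical beads* and a second order.

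Form a bipartite multigraph on the beads, in which each target is an edge between its horizontal and its vertical bead. The algorithm has three steps:

(i) choose a maximal spanning forest and root each of its trees;

(ii) assign each forest edge to its endpoint farther from the root, so that each bead receives at most one target, and serve these targets in one horizontal and one vertical sweep;

(iii) insert the other targets into the first sweep as in (P4).

*Theorem 2.9: (Two phases suffice)* The CROSSED BEAD-TILING ALGORITHM serves all of $P_n$ in one sweep through each of two orders that depend only on $n$ and $\mathcal Q$. Its length belongs to $O(n^{2/3})$, in expectation and with high probability.

*Proof:* Let $U$ be the number of edges outside the forest. It is at most the number of cycles, where two parallel edges count as a cycle.

In a cycle of $2t$ targets, each target after the first lies in a specified bead of its predecessor. The last also lies in a perpendicular bead of the first, and hence in a set of area at most $4h^2$. Therefore
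$$\mathrm E[U]\le\sum_{t\ge1}n^{2t}\Big(\frac1{2n}\Big)^{2t-2}\frac{4h^2}A\le Cn^2h^2\le Cn^{2/3}.$$
Moving one target changes $U$ by at most one, so $\Pr[U>\mathrm E[U]+n^{2/3}]\le\exp(-2n^{1/3})$. The tour has length at most $C(n^{2/3}+U)$. ∎

## III. ORDERS THAT DO NOT DEPEND ON $n$

We now show that one order cannot be efficient at all scales. Roughly, an efficient order runs along a few curves at each scale, and this leaves too little entropy to fill a planar region. Adding entropies over scales is a standard method in dimension theory; see, e.g., [17]. We write $\mathrm{Ent}$ for Shannon entropy in bits.

### A. Good blocks

Fix an order, an integer $k\ge1$ and an integer $M\ge2$, and put $N=100M^6$. The blocks obtained with $m=M^j$ form *generation $j$*. Each has $M$ *children* in generation $j+1$.

A block is *good* if, with probability at least $1/2$, a sample of $N$ independent uniform points in it can be split into $k$ sets, each visited in monotone order by a short arc. Otherwise it is *bad*. Let $\beta_j$ be the fraction of bad blocks in generation $j$.

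Take two root squares of side $u=2\,\mathrm{diam}(\mathcal Q)$ containing $\mathcal Q$, one parallel to the axes and one rotated by $\pi/4$. Subdivide both dyadically. This gives two *grids*, whose squares of depth $d$ have side $u2^{-d}$. Within a block $I$, *mass* refers to the uniform distribution on $I$. A square is *heavy* for $I$ if its mass exceeds $1/M$, and *light* otherwise. All sufficiently deep squares are light.

*Lemma 3.1: (Structure of a good block)* Let $I$ be a good block.

(i) For all $d,\Delta\ge0$, a square of depth $d$ meets at most $Ck2^\Delta$ heavy squares of depth $d+\Delta$, counting both grids.

(ii) Let $p$ be uniform in $I$. Let $Y$ be the child containing $p$, and let $K$ be the pair of maximal light squares containing $p$, one from each grid. Then $\mathrm{Ent}(Y\mid K)\le\log(25k)$.

*Proof:* In each grid, list the maximal light squares in two ways, by recursively listing quarters as SW, SE, NW, NE or as SE, SW, NE, NW. Directions refer to the axes of that grid. These are the usual Z-curve and its mirror image, and they give four *lists* in all.

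The headings of a short arc span less than $\pi/4$, so in one of the grids both of its coordinates are monotone. The arc therefore moves monotonically through one of the four lists.

In each list, merge consecutive squares into *groups*, closing a group as soon as its mass reaches $1/M$. Each list has at most $M+1$ groups, each of mass at most $2/M$. The *label* of a point consists of its four groups and its child. There are at most $16M^5$ labels.

In a sample of $N$ points, the labels that do not occur have expected total mass at most $16M^5/N=0.16/M$. Each grid has at most $M$ minimal heavy squares, so the sample misses some heavy square with probability at most $2Me^{-N/M}<0.1$. Since $I$ is good, we can fix a sample with three properties:

- it is served in monotone order by $k$ short arcs;
- it meets every heavy square;
- the labels that do not occur in it have total mass at most $1/M$.

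For (i), each heavy square in question contains a sample point in the disk of radius $3u2^{-d}$ about the center of the given square. By (P1), the part of an arc between its first and last visits to this disk has length at most $12u2^{-d}$. It meets at most $C2^\Delta$ squares of depth $d+\Delta$. Sum over the $k$ arcs.

For (ii), assign to each arc a list through which it moves monotonically. Assign to each occurring label a sample point with that label, and hence an arc and a list. If the label of $p$ occurs, let $Z$ consist of that list and the group of $p$ in it. Otherwise let $Z=*$.

Along the sample points of one arc, both the group in its list and the child are monotone. An arc thus accounts for at most $2M$ values of $(Z,Y)$. Let $N_z$ be the number of possible values of $Y$ when $Z=z$. Then $\sum_{z\ne*}N_z\le2kM$ and $N_*\le M$. Also $\Pr[Z=z]\le2/M$ for $z\ne*$, and $\Pr[Z=*]\le1/M$. By Jensen's inequality,
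$$\mathrm{Ent}(Y\mid Z)\le\log\mathrm E[N_Z]\le\log(4k+1).$$
Finally, $K$ determines the four groups, so $Z$ has at most five possible values given $K$. Hence $\mathrm{Ent}(Y\mid K)\le\log5+\log(4k+1)\le\log(25k)$. ∎

### B. A linear lower bound

*Lemma 3.2: (Bad blocks are frequent)* There are constants $M_0$ and $C_1$ such that, with $M=M_0k^{16}$, every order satisfies $\sum_{j=0}^{J-1}\beta_j\ge J/8-C_1$ for all $J\ge1$.

*Proof:* Let $p$ be uniform in $\mathcal Q$, and let $I_j$ be its block in generation $j$. Set $d_{-1}=0$, and let $K_{-1}$ be the pair of root squares. For $j\ge0$, let $d_j$ be the least depth $d\ge d_{j-1}$ at which both squares containing $p$ are light for $I_j$. Let $K_j$ be this pair of squares, and put $\Delta_j=d_j-d_{j-1}$.

A square of depth $d$ has mass at most $u^24^{-d}M^j/A$ in $I_j$. By induction on $j$,
$$\sum_{j=0}^{J-1}\Delta_j=d_{J-1}\le\frac J2\log M+C_1, \tag{2}$$
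where $C_1=1+\log(u/\sqrt A)$. Since $I_0$ and $K_{-1}$ are deterministic, the chain rule gives
$$J\log M=\mathrm{Ent}(I_J)\le\sum_{j=0}^{J-1}\big[\mathrm{Ent}(K_j\mid I_j,K_{j-1})+\mathrm{Ent}(I_{j+1}\mid I_j,K_j)\big]. \tag{3}$$

Given $I_j$, the pair $K_j$ determines the maximal light squares containing $p$. Use Lemma 3.1(ii) on good blocks and the bound $\log M$ on bad ones. This yields
$$\mathrm{Ent}(I_{j+1}\mid I_j,K_j)\le\log(25k)+\beta_j\log M. \tag{4}$$

To bound the other term in (3), first reveal $\Delta_j$. Gibbs' inequality, applied with the distribution $(1-2^{-1/4})2^{-i/4}$ on $i\ge0$, gives $\mathrm{Ent}(\Delta_j)\le\mathrm E[\Delta_j]/4+3$.

If $\Delta_j=0$, then $K_j=K_{j-1}$. Otherwise some heavy square of depth $d_j-1$ contains $p$. That square meets the squares of $K_{j-1}$, and once it is known there are at most $C$ choices for $K_j$. By Lemma 3.1(i), there are at most $Ck2^{\Delta_j}$ candidates for it when $I_j$ is good. In any block there are at most $2M$ candidates. Therefore
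$$\mathrm{Ent}(K_j\mid I_j,K_{j-1})\le\tfrac54\mathrm E[\Delta_j]+\log k+C+\beta_j\log M. \tag{5}$$

Combining (2)–(5), we obtain a constant $C_2\ge1$, independent of $M$ and $k$, with
$$\tfrac38J\log M\le\tfrac54C_1+J(2\log k+C_2)+2\log M\sum_{j=0}^{J-1}\beta_j .$$
Take $M_0=\lceil2^{8C_2}\rceil$. Then $2\log k+C_2\le\frac18\log M$, and the claim follows. ∎

*Theorem 3.3: (Lower bound for orders independent of $n$)* Let $\prec$ be any order on $\mathcal Q$.

(i) For every fixed $k$,
$$\limsup_{n\to\infty}\frac{\mathrm E[L_k^\prec(P_n)]}n\ge c\,k^{-96}.$$

(ii) For every $\eta>0$ there is $\delta>0$, independent of the order, such that $\mathrm E[L^\prec_{\lfloor n^\delta\rfloor}(P_n)]\ge n^{1-\eta}$ for infinitely many $n$.

*Proof:* Take $M=M_0k^{16}$. By Lemma 3.2, for every $J$ larger than a constant $J_0$ there is $j\in[J/16,J)$ with $\beta_j\ge1/32$. Indeed, otherwise the sum in that lemma would be at most $3J/32+1$.

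Set $n=4NM^j$. By Chebyshev's inequality, a block of generation $j$ receives at least $N$ targets with probability at least $1/2$. Suppose it does, and that it is bad. With conditional probability at least $1/2$, its first $N$ targets cannot be served in monotone order by $k$ short arcs. One of its pieces in the proof of Lemma 2.1 is then longer than $1/2$. Hence
$$\mathrm E[L_k^\prec(P_n)]\ge\frac{\beta_jM^j}8\ge\frac{c\,n}{M^6}. \tag{6}$$
Letting $J\to\infty$ proves (i).

For (ii), fix $J>\max\{J_0,192/\eta\}$ and let $k\to\infty$. Since $n\ge M^{J/16}$, we have $n\to\infty$ and $M^6\le n^{\eta/2}$. For large $k$ we also have $n\le400M^{J+5}\le k^{17(J+5)}$. With $\delta=1/(17(J+5))$, this means $\lfloor n^\delta\rfloor\le k$. Now use (6) and monotonicity in $k$. ∎

By (P4), every order satisfies $L_1^\prec(P_n)\le Cn$. The growth rate in part (i) is therefore the largest possible.

## IV. CONCLUSIONS

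For uniform targets in a fixed rectangle, we have found the exact growth rate of the best tour that sweeps one Borel order, tuned to $n$, a fixed number of times. This rate always exceeds the optimum $n^{2/3}$ by a power of $n$. Two sweeps attain the optimal rate if they use different orders, so two is the least number of fixed-order phases that gives a constant-factor approximation. If a single order must serve for all $n$, a constant factor requires polynomially many sweeps for infinitely many $n$. In the Euclidean problem, one sweep of one order suffices for all $n$.

Two gaps remain. The bounds of Theorem 2.8 on the number of sweeps differ by a factor of order $\log\log n$. Also, we have not optimized the powers of $k$ in Theorems 2.7 and 3.3, and we do not know the best exponent $\delta$ in the latter.
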